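# Subexponential Bounds for Learning High-Dimensional CDFs from One-Bit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-bit CDF learning, a learner repeatedly chooses a point in $[0,1]^d$, observes only whether a fresh sample lies below it in all coordinates, and aims to estimate the distribution function uniformly within $\varepsilon$. The best known sample complexity is exponential in $d$, and Castiglioni et al. (2026) asked whether it is tight when the dimension is free. We show that it is not. For every distribution and fixed accuracy, $\exp(\tilde O(d^{1/3}))$ adaptive rounds suffice on fine grids, whereas nonadaptive learners need $\exp(\tilde\Theta(\sqrt d))$ rounds. For bounded densities, we determine the sample complexity in every dimension up to a constant in the exponent: it is $(2+d/L)^{\Theta(L)}$, where $L=\log(1/\varepsilon)$. In particular, no bound polynomial in both $d$ and $1/\varepsilon$ is possible. For general distributions, a gap remains between our adaptive bounds. We prove that reducing the upper bound to $\exp(d^{o(1)})$ would give a superlogarithmic lower bound for Arthur–Merlin communication.

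**Keywords:** Distribution Learning, One-Bit Feedback, Sample Complexity, Posted Prices

## 1. Introduction

One-bit CDF learning is a variant of distribution estimation in which the samples are never revealed. In each round, the learner selects thresholds $x\in[0,1]^d$, a new vector $X$ is drawn from an unknown distribution, and the learner is told whether $X\le x$. Its goal is to approximate $F(x)=\Pr\{X\le x\}$ at all points simultaneously. This feedback is typical of posted prices. A broker who offers a price to each of $d$ parties may only see whether the deal closes, and a seller who lists $d$ options may only see whether the customer buys. On the Boolean cube, the task is to reconstruct a coverage function from noisy evaluations.

If the samples are observed, $O(d/\varepsilon^2)$ of them suffice. With one-bit feedback, Castiglioni et al. (2026) proved a bound of $\varepsilon^{-3}\log(1/\varepsilon)^{O(d)}$ on fine grids. This is tight up to logarithmic factors in any constant dimension, and they left open whether it remains tight as the dimension grows. An exponential price may seem unavoidable, since there are exponentially many values to estimate, the coordinates are arbitrarily dependent, and each round measures a single value.

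In this work, we show that this price can be avoided for every distribution. We give an adaptive learner whose sample complexity is exponential only in $d^{1/3}$, up to logarithmic factors (**Theorem 1**). As a consequence, near-optimal prices for $d$ options with correlated values can be learned from subexponentially many purchase bits. Adaptivity is necessary for this result: on fine grids we characterize the nonadaptive sample complexity, which is exponential in $\sqrt d$ (**Theorem 2**). For bounded densities, we prove matching upper and lower bounds on the logarithm of the sample complexity, for all learners and all dimensions (**Theorem 3**).

We do not determine the adaptive rate for general distributions. We do show that a much better upper bound would resolve a long-standing problem in communication complexity (**Proposition 4**).

## 2. Related Work

The one-dimensional problem was studied by Meister and Nietert (2021), Paes Leme et al. (2023) and Okoroafor et al. (2023), and its sample complexity is $\varepsilon^{-3}$ up to logarithmic factors. The closest work is that of Castiglioni et al. (2026), who extended this rate to any constant dimension and applied it to fixed-price mechanisms. Their bound remains better than ours when $d$ is fixed and $\varepsilon\to0$. Table 1 compares the results.

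Recovering the probability of an intersection from low-order marginals is known as approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996), and was used for private data release by Thaler et al. (2012). The upper bound of Theorem 2 is a direct application of this method.

To pass below $\sqrt d$, we use an idea of Diakonikolas et al. (2025), who agnostically learn disjunctions on the Boolean cube with complexity $2^{\tilde O(d^{1/3})}$. They approximate by polynomials on inputs of low Hamming weight, and handle the rest by branching on frequent coordinates. Similar branching underlies the container method (Kleitman and Winston, 1982). Agnostic learning is closely tied to estimating all conjunctions by statistical queries (Gupta et al., 2011). However, those queries may be arbitrary functions of the sample, while our feedback cannot test whether a sample has low weight. We therefore construct a soft weight test from threshold queries, and show that it supports both the approximation and the branching on ordered domains. Damping a polynomial on heavy inputs also appears in Sherstov (2018).

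For bounded densities, our learner is a weighted sparse-grid method (Smolyak, 1963). Its analysis is related to the fact that limited independence fools rectangles (Even et al., 1998). The matching lower bound hides a parity, as was done for statistical queries by Feldman (2012) and for Best-of-$K$ bandits by Simchowitz et al. (2016).

**Table 1.** Upper (UB) and lower (LB) bounds. Here $L=\log(1/\varepsilon)$ and $K$ is the grid resolution. Parameter ranges appear in the theorems.

| Setting | Previous UB | Our UB | Our LB |
|---|---|---|---|
| General, adaptive | $\varepsilon^{-3}L^{O(d)}$ † | $(d\log 4K)^{O(L+d^{1/3}L^{2/3})}$ | $(2+d/L)^{\Omega(L)}$ |
| General, nonadaptive | $K^{O(d)}$ ‡ | $K^{O(\sqrt{dL})}$ | $K^{\Omega(\sqrt{dL})}$ |
| Bounded density | $\varepsilon^{-3}L^{O(d)}$ † | $(2+d/L)^{O(L)}$ | $(2+d/L)^{\Omega(L)}$ |

† Castiglioni et al. (2026), suppressing the dependence on the grid. ‡ Querying every grid point.

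## 3. Preliminaries and Notations

Let $[d]=\{1,\dots,d\}$. Vector inequalities are coordinatewise, $\log$ has base 2, and all hidden constants are absolute. We assume that $\varepsilon\le1/4$ and write $L=\log(1/\varepsilon)$. The number of coordinates in which $X$ exceeds $x$ is
$$w_x(X)=|\{i:X_i>x_i\}|.$$

The samples $X^{(1)},X^{(2)},\dots$ are drawn independently from a distribution on $[0,1]^d$ with CDF $F$. In round $t$, the learner selects $x^{(t)}\in[0,1]^d$ and observes $\mathbb 1\{X^{(t)}\le x^{(t)}\}$. It may randomize, and it is *nonadaptive* if its queries do not depend on the feedback. It finally outputs a function $\hat F$.

Finitely many bits cannot locate an atom exactly. Therefore, general distributions are evaluated on the grid $G_K=\{0,1/K,\dots,1\}^d$.

**Definition 1.** $N_K(d,\varepsilon)$ is the least number of rounds with which some learner achieves $\max_{x\in G_K}|\hat F(x)-F(x)|\le\varepsilon$ with probability at least $2/3$, for every distribution. $N_K^{\rm na}(d,\varepsilon)$ is the same quantity for nonadaptive learners. $N^{\sigma}(d,\varepsilon)$ is defined for adaptive learners, with the error measured on all of $[0,1]^d$ and with distributions whose density is at most $\sigma$.

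The pointwise median of $O(\log(1/\delta))$ independent runs raises the success probability to $1-\delta$. When working on the grid, we round $X$ up to $G_K$, which changes neither the feedback nor $F$ at grid points. We then identify $G_K$ with $\{0,\dots,K\}^d$.

We rely on the following result about approximate degree.

**Lemma 1 (Buhrman et al., 1999).** Let $\deg_\eta(R)$ be the least degree of a real polynomial that is within $\eta$ of $\mathbb 1\{y=0\}$ at every $y\in\{0,1\}^R$. If $2^{-R}\le\eta\le1/3$, then $\deg_\eta(R)=\Theta\big(\sqrt{R\log(1/\eta)}\big)$.

Averaging over permutations of the coordinates gives a univariate polynomial $q$ of at most this degree, with
$$|q(z)-\mathbb 1\{z=0\}|\le\eta\qquad\text{for }z=0,\dots,R.\tag{1}$$

Suppose that a polynomial $q$ has degree at most $k$ and satisfies $|q|\le2$ on $\{0,\dots,k\}$. Newton's formula gives $q(z)=\sum_{j\le k}a_j\binom zj$, where $a_j$ is the $j$-th forward difference at zero. In particular, $|a_j|\le2^{j+1}$. Hence, summing over subsets $I\subseteq[d]$,
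$$q(w_x(X))=\sum_{|I|\le k}a_{|I|}\,\mathbb 1\{X_i>x_i\ \forall i\in I\},\qquad \sum_{|I|\le k}|a_{|I|}|\le2(1+2d)^k.\tag{2}$$

### 3.1 Query Cost

The following quantity measures how hard it is to estimate a mean from our feedback.

**Definition 2.** A function $W$ has *cost at most $B$* if it is a finite sum $W(X)=\sum_jc_j\mathbb 1\{X\le x^j\}$ with known terms and $\sum_j|c_j|\le B$.

The constant 1 and the function $\mathbb 1\{X_i\le a\}$ have cost at most 1. The functions $\mathbb 1\{X_i>a\}$ and $\mathbb 1\{a<X_i\le b\}$ have cost at most 2. Cost is subadditive. It is also submultiplicative, because $\mathbb 1\{X\le x\}\mathbb 1\{X\le y\}=\mathbb 1\{X\le x\wedge y\}$.

**Lemma 2.** If $W$ has cost at most $B$, then $\lceil2B^2\tau^{-2}\ln(2/\delta)\rceil$ nonadaptive rounds estimate $\mathbb E W(X)$ within $\tau$, with probability at least $1-\delta$.

*Proof.* Draw $j$ with probability proportional to $|c_j|$, query $x^j$, and multiply the feedback by $\operatorname{sign}(c_j)\sum_i|c_i|$. The result is unbiased and lies in $[-B,B]$, so Hoeffding's inequality applies. ∎

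## 4. Adaptive Bounds for General Distributions

In this section, we prove the subexponential upper bound. We first need to learn weighted marginals on a few coordinates. The next lemma does this by a standard search for heavy dyadic boxes (cf. Cormode and Muthukrishnan, 2005). For $W\equiv1$, it is a coarse form of the bound of Castiglioni et al. (2026).

**Lemma 3.** Let $W:G_K\to[0,1]$ have cost at most $B$, let $I\subseteq[d]$ have size $s$, and let $\tau\in(0,1)$. Set $A=(\log4K)^s$. There is a procedure that adaptively requests means of functions of cost at most $2^sB$, each to accuracy $\tau/(3A)$, with the following guarantee. If all answers have this accuracy, it makes at most $1+6sA^2/\tau$ requests and estimates
$$\mathbb E\big[W(X)\,\mathbb 1\{X_i>x_i\ \forall i\in I\}\big]$$
within $\tau$, simultaneously for all $x\in G_K$.

The proof is in Appendix A. Using the lemma with $I=[d]$ would be exponential in $d$. With suitable weights, much smaller sets suffice.

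**Theorem 1.** For all $d,K\ge1$ and $\varepsilon\le1/4$,
$$N_K(d,\varepsilon)\le(d\log4K)^{O(L+d^{1/3}L^{2/3})}.$$

The theorem also applies to pricing. Consider a buyer with values $X\in[0,1]^d$ for $d$ mutually exclusive options, such as different products or different quantities of one product. At prices $p\in[0,1]^d$, the buyer leaves if $X\le p$, and otherwise buys an option that maximizes $X_i-p_i$.

**Corollary 1.** For any joint distribution of the values, a seller who only observes whether a purchase occurs can find prices whose expected revenue is within $\varepsilon$ of optimal, with probability at least $2/3$, in $(dL)^{O(L+d^{1/3}L^{2/3})}$ rounds.

The corollary bounds the number of rounds and not the running time. It is proved in Appendix B.

Before proving the theorem, we compare it with the exponential bound. Suppose that $\log K\le d^{O(1)}$, which permits exponentially fine grids. For constant or inverse-polynomial accuracy, Theorem 1 gives $\exp(\tilde O(d^{1/3}))$ rounds. It gives $2^{o(d)}$ rounds whenever $L=o(d/\log^{3/2}d)$. Thus, exponential dependence on the dimension is unnecessary until the required error is itself almost exponentially small.

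The proof has three parts. We first approximate $F$ on a box of query points, with an error governed by the samples that exceed its lower corner in many coordinates. We then cover the grid by a few boxes for which this error is small. Finally, we estimate the approximation on each box.

**Proof of Theorem 1.**

**Step 1:** *Approximating the CDF on a box.*

Fix a sufficiently large constant $C_0\ge1$ and set
$$\eta=\frac\varepsilon3,\qquad g=\max\{16,\lceil(d/L)^{1/3}\rceil\},\qquad k=\lceil C_0gL\rceil,\qquad R=kg,\qquad \rho=\frac8g.$$
Then $\rho\le1/2$ and $2^{-k}\le\eta/4$. By Lemma 1, $\deg_\eta(R)=O(\sqrt{kgL})$, which is at most $k$ by the choice of $C_0$. Fix a polynomial $q$ of degree at most $k$ that satisfies (1).

This polynomial may be very large beyond $R$. To control it, define the soft cutoff
$$\psi(w)=\Pr\{\mathrm{Bin}(w,\rho)\le k\},\qquad \phi(w)=1-\psi(w).$$

**Lemma 4.** For every $\ell\in G_K$, the function $\psi(w_\ell(X))$ has cost at most $(1+2d)^k$.

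**Lemma 5.** For all integers $0\le z\le w$,
$$|\psi(w)q(z)-\mathbb 1\{z=0\}|\le\eta+\phi(w),\tag{3}$$
$$\phi(z)\le\frac{56z}{R}\,\phi(w)+2^{-k}.\tag{4}$$

Both lemmas are proved in Appendix A. For a box $[\ell,u]=\{x\in G_K:\ell\le x\le u\}$, define
$$V_{\ell,u}(X)=\mathbb 1\{X\le u\}\psi(w_\ell(X)),\qquad W_{\ell,u}(X)=\mathbb 1\{X\le u\}\phi(w_\ell(X)).$$
These functions take values in $[0,1]$ and have cost at most $1+(1+2d)^k$. We call $H(\ell,u)=\mathbb EW_{\ell,u}(X)$ the *heavy mass* of the box.

If $x\in[\ell,u]$, then $w_x\le w_\ell$ and $\mathbb 1\{X\le x\}=\mathbb 1\{X\le u\}\mathbb 1\{w_x(X)=0\}$. Multiplying (3) by $\mathbb 1\{X\le u\}$ and taking expectations gives
$$\Big|F(x)-\mathbb E\big[V_{\ell,u}(X)\,q(w_x(X))\big]\Big|\le\eta+H(\ell,u).\tag{5}$$

**Step 2:** *Covering the grid by boxes of small heavy mass.*

Let
$$\theta=\min\Big\{\frac12,\frac{R}{700d}\Big\},\qquad \beta_s=(1-\theta)^s,$$
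and let $D$ be the least integer with $\beta_D\le\eta$. We build a tree of boxes of depth $D$, whose root is the whole grid. Each box will be covered by its children, and each box at depth $s$ will have heavy mass at most $\beta_s$. The root satisfies this bound. For now, assume that all requested means are accurate.

Take a box $[\ell,u]$ at depth $s<D$, so that $\beta_s>\eta$. For every $i\in[d]$, apply Lemma 3 with $I=\{i\}$ to obtain estimates $\hat m_i(a)$ of
$$m_i(a)=\mathbb E\big[W_{\ell,u}(X)\mathbb 1\{X_i>a\}\big]$$
within $\theta\eta\le\theta\beta_s$. Let $t_i$ be the smallest $a\in\{\ell_i,\dots,u_i\}$ with $\hat m_i(a)\le2\theta\beta_s$. It exists because $m_i(u_i)=0$. By construction,
$$m_i(t_i)\le3\theta\beta_s,\qquad\text{and}\qquad m_i(t_i-1)>\theta\beta_s\ \text{ if }t_i>\ell_i.\tag{6}$$

The box receives two kinds of children.

- For each $i$ with $t_i>\ell_i$, create the box obtained by replacing $u_i$ with $t_i-1$. By (6), its heavy mass is
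$$H(\ell,u)-m_i(t_i-1)\le(1-\theta)\beta_s=\beta_{s+1}.$$
- Create the box $[t,u]$. Since $w_t\le w_\ell$, inequalities (4) and (6) give
$$H(t,u)\le\frac{56}R\sum_{i=1}^dm_i(t_i)+2^{-k}\le\frac{168\,d\theta}{R}\beta_s+\frac\eta4\le\frac{\beta_s}2\le\beta_{s+1}.$$

A point $x\in[\ell,u]$ either satisfies $x\ge t$ or has $x_i<t_i$ for some $i$. Hence the children cover their parent. The leaves therefore cover the grid, and each leaf has heavy mass at most $\eta$. The tree has at most $(d+1)^{D+1}$ nodes.

**Step 3:** *Estimating the CDF and counting the rounds.*

For each leaf $[\ell,u]$ and each $I\subseteq[d]$ with $|I|\le k$, apply Lemma 3 to $V_{\ell,u}$ with
$$\tau=\frac{\eta}{2(1+2d)^k}.$$
Given $x$, choose a leaf containing it and define $\hat F(x)$ by combining these estimates with the coefficients in (2). This approximates the expectation in (5) within $\eta$. Consequently, $|\hat F(x)-F(x)|\le3\eta=\varepsilon$ on the entire grid.

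Since $R\ge g^2L$, we have $D=O(L/\theta)=O(L+d/g^2)$. Together with $k=O(gL)$, this yields
$$k+D=O(L+d^{1/3}L^{2/3}).$$
By Lemmas 3 and 4, there is a known number $M=(d\log4K)^{O(k+D)}$ that bounds the number of requests, the cost of each requested function, and the inverse of each requested accuracy.

Answer each request by Lemma 2, using fresh samples and $\delta=1/(3M)$. Abort if more than $M$ requests are made or if some $t_i$ is undefined. Neither happens when all answers are accurate. Conditionally on the past, each answer fails with probability at most $1/(3M)$, so all are accurate with probability at least $2/3$. The total number of rounds is $O(M^5\log M)$, which proves the theorem. ∎

## 5. Nonadaptive Bounds for General Distributions

The boxes in the previous section depend on the unknown distribution. We now show that nonadaptive learners cannot match Theorem 1, and that approximate inclusion–exclusion is optimal among them.

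**Theorem 2.** There are constants $c,C>0$ such that, whenever $K\ge d^2$ and $2^{1-d}\le\varepsilon\le1/4$,
$$\tfrac13K^{c\sqrt{dL}}\le N_K^{\rm na}(d,\varepsilon)\le K^{C\sqrt{dL}}.$$

The proof is in Appendix C. The lower bound places one of two distributions with equal low-order marginals on the corners of a random grid cell. For $K=d^2$ and fixed accuracy, the logarithm of the sample complexity is $\Theta(\sqrt d\log d)$ without adaptivity and $O(d^{1/3}\log d)$ with it.

## 6. Tight Bounds for Bounded Densities

In this section, we characterize the sample complexity when the density is bounded. We start with a general lower bound, which holds even if the learner may request any one bit of each sample.

**Lemma 6.** Let $P_0$ be a probability measure. Let $\chi_1,\dots,\chi_M$ be $\pm1$-valued functions that have mean zero and are pairwise orthogonal under $P_0$. For $0<\alpha\le1/2$, let $P_j$ have density $1+\alpha\chi_j$ with respect to $P_0$.

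Consider a learner that observes one adaptively chosen bit from each of $N$ independent samples. Suppose that some event concerning its output has probability at least $2/3$ under $P_0$ and at most $1/3$ under every $P_j$. Then $N\ge M/(9\alpha^2)$.

The proof is in Appendix A. Applying the lemma to parities gives the lower bound in the next theorem.

**Theorem 3.** For all $d\ge1$, $\varepsilon\le2^{-13}$ and $2\le\sigma\le1/\varepsilon$,
$$(2+d/L)^{L/6}\le N^\sigma(d,\varepsilon)\le(2+d/L)^{O(L)}.$$
The upper bound is attained by a nonadaptive learner. The lower bound also holds for $N_K(d,\varepsilon)$, for every $K\ge1$.

Thus, a bounded density can be learned to any fixed accuracy in polynomially many rounds. The degree of this polynomial must grow as $\log(1/\varepsilon)$. In contrast to general distributions, adaptivity can only affect the constant in the exponent.

The full proof is in Appendix D.

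*Proof sketch of the upper bound.* In the Haar basis of $[0,1]$, the function $\mathbb 1\{\cdot\le x\}$ has squared norm $x^2$ on the constant and $x(1-x)$ on the other basis functions. Doubling the second part keeps the total at most 1, since $x^2+2x(1-x)\le1$. Multiplying over the coordinates shows that the products with more than $k$ nonconstant factors carry squared norm at most $2^{-k}$, whatever the dimension. A further penalty on fine scales leaves $(2+d/L)^{O(L)}$ basis functions, and we estimate their means by Lemma 2.

## 7. Relation to Communication Complexity

For general distributions, Theorem 1 and the lower bound of Theorem 3 do not match. The next result explains why extending the upper bound of Theorem 3 to all distributions would be difficult.

A Boolean function $f(a,b)$ has an *Arthur–Merlin protocol of cost $c$* if there is a random union $U$ of at most $2^c$ combinatorial rectangles such that, for every $(a,b)$,
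$$\Pr\big\{\mathbb 1\{(a,b)\in U\}=f(a,b)\big\}\ge2/3.$$
Lower bounds in this model are a long-standing problem (Babai et al., 1986; Göös et al., 2016). To our knowledge, no bound of $\omega(\log n)$ is known for an explicit function of $n$-bit inputs.

**Proposition 4.** If the inner product modulo 2 on $n$ bits has an Arthur–Merlin protocol of integer cost $c$, then
$$N_1(2^c,1/48)\ge(2^n-1)/12.$$
Consequently, a bound $N_1(d,1/48)\le\exp(d^{o(1)})$ would imply $c=\omega(\log n)$.

The proof is in Appendix E.

## 8. Summary and Future Work

We showed that the known exponential bound for one-bit CDF learning is not tight in high dimension, and that a fully polynomial bound is impossible. We determined the sample complexity, up to constants in the exponent, for bounded densities and for nonadaptive learners on fine grids. Several questions remain.

**The adaptive rate for general distributions.** At fixed accuracy, the answer lies between a polynomial and $\exp(\tilde O(d^{1/3}))$. Proposition 4 is not an obstacle to a smaller fixed power of $d$, or to a stronger lower bound.

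**Limited adaptivity.** Our learner works in many stages, and Theorem 2 rules out a single stage. We do not know how many stages are needed to pass below the exponent $\sqrt d$.

**Regret.** Corollary 1 ignores the revenue lost during learning. It would be interesting to combine a subexponential dependence on the number of options with an optimal dependence on the horizon.

## References

- L. Babai, P. Frankl, J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.
- H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- M. Castiglioni, A. Lunghi, A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026.
- S. Chawla, J. Hartline, R. Kleinberg. Algorithmic pricing via virtual valuations. *EC*, 2007.
- G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.
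- I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. *COLT*, 2025.
- G. Even, O. Goldreich, M. Luby, N. Nisan, B. Veličković. Efficient approximation of product distributions. *Random Structures & Algorithms*, 1998.
- V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *JCSS*, 2012.
- M. Göös, T. Pitassi, T. Watson. Zero-information protocols and unambiguity in Arthur–Merlin communication. *Algorithmica*, 2016.
- A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. *STOC*, 2011.
- J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.
- D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
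- M. Meister, S. Nietert. Learning with comparison feedback: online estimation of sample statistics. *ALT*, 2021.
- P. Okoroafor, V. Gupta, R. Kleinberg, E. Goh. Non-stochastic CDF estimation using threshold queries. *SODA*, 2023.
- R. Paes Leme, B. Sivan, Y. Teng, P. Worah. Pricing query complexity of revenue maximization. *SODA*, 2023.
- A. Sherstov. Algorithmic polynomials. *STOC*, 2018.
- M. Simchowitz, K. Jamieson, B. Recht. Best-of-K bandits. *COLT*, 2016.
- S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 1963.
- J. Thaler, J. Ullman, S. Vadhan. Faster algorithms for privately releasing marginals. *ICALP*, 2012.

## Appendix A. Technical Lemmas

**Proof of Lemma 3.** Pad each axis to $\{0,\dots,2^h-1\}$, where $h=\lceil\log(K+1)\rceil$. Then $h+1\le\log4K$. A dyadic box $Q$ is a product of dyadic intervals, one for each $i\in I$. Its mass is $\mathbb E[W(X)\mathbb 1\{X_I\in Q\}]$, which is the mean of a function of cost at most $2^sB$. Its children are the at most $2s$ boxes obtained by halving one side.

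Let $\gamma=\tau/(3A)$. Starting from the full box, request the mass of each visited box once, to accuracy $\gamma$. Visit its children if the answer is at least $2\gamma$. Assign the estimate zero to every unvisited box.

A box whose children are visited through this rule has mass at least $\gamma$. Each point lies in at most $A$ dyadic boxes, so there are at most $A/\gamma$ such boxes. The number of requests is therefore at most $1+2sA/\gamma=1+6sA^2/\tau$.

An unvisited box lies inside a visited box whose answer was below $2\gamma$, so its mass is below $3\gamma$. Hence every dyadic box is estimated within $3\gamma$. Each set $\{X_i>x_i\ \forall i\in I\}$ is a disjoint union of at most $A$ dyadic boxes. Summing their estimates gives error at most $3A\gamma=\tau$. ∎

**Proof of Lemma 4.** Write
$$\psi(w)=(1-\rho)^w\sum_{j=0}^k\Big(\frac\rho{1-\rho}\Big)^j\binom wj.$$
The function
$$(1-\rho)^{w_\ell(X)}=\prod_{i=1}^d\big(1-\rho+\rho\,\mathbb 1\{X_i\le\ell_i\}\big)$$
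has cost at most 1. The function
$$\binom{w_\ell(X)}j=\sum_{|I|=j}\prod_{i\in I}\mathbb 1\{X_i>\ell_i\}$$
has cost at most $(2d)^j$. Since $\rho\le1/2$, the total cost is at most $\sum_{j\le k}(2d)^j\le(1+2d)^k$. ∎

**Proof of Lemma 5.** For $z\le R$, inequality (3) follows from (1) and $0\le\psi\le1$.

Let $z>R=kg$. Newton's formula at the nodes $0,g,\dots,kg$ gives
$$q(z)=\sum_{j=0}^kb_j\binom{z/g}j,\qquad |b_j|\le2^{j+1}.$$
Since $z/g>k$, each binomial coefficient lies between $0$ and $(z/g)^j/j!$. Thus $|q(z)|\le2e^{2z/g}$. On the other hand, monotonicity and Markov's inequality give
$$\psi(w)\le\psi(z)\le2^k\,\mathbb E\,2^{-\mathrm{Bin}(z,\rho)}=2^k(1-\rho/2)^z\le2^ke^{-4z/g}.$$
Therefore $|\psi(w)q(z)|\le2^{k+1}e^{-2k}\le2^{1-k}\le\eta$, which proves (3).

We turn to (4). If $w<k/(2e\rho)$, then
$$\phi(z)\le\phi(w)\le\binom wk\rho^k\le\Big(\frac{e\rho w}k\Big)^k\le2^{-k}.$$
Otherwise, consider $w$ independent trials with success probability $\rho$. Let $Z$ count all successes, and let $Z'$ count those among the first $z$ trials. By exchangeability, $\mathbb E[Z'\mid Z]=zZ/w$. By conditioning on the time of the $(k+1)$-st success, $\mathbb E[Z\mathbb 1\{Z>k\}]\le(k+1+\rho w)\phi(w)$. Hence
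$$\phi(z)\le\frac{\mathbb E[Z'\mathbb 1\{Z>k\}]}{k+1}\le z\Big(\frac1w+\frac\rho k\Big)\phi(w)\le(2e+1)\frac{\rho z}k\,\phi(w).$$
Since $\rho/k=8/R$ and $8(2e+1)<56$, inequality (4) follows. ∎

**Proof of Lemma 6.** Suppose that the learner asks whether the sample lies in a set $Q$. Write $p=P_0(Q)$ and $p_j=P_j(Q)$. If $p\in\{0,1\}$, then $p_j=p$ for all $j$. Otherwise, Bessel's inequality applied to $\mathbb 1_Q-p$ gives
$$\sum_j(p_j-p)^2\le\alpha^2p(1-p).$$
Also, $p_j\ge p/2$ and $1-p_j\ge(1-p)/2$. Bounding the Bernoulli KL divergence $\mathrm{kl}$ by the $\chi^2$ divergence, we obtain
$$\sum_j\mathrm{kl}(p,p_j)\le\sum_j(p-p_j)^2\Big(\frac1{p_j}+\frac1{1-p_j}\Big)\le2\alpha^2.$$

Let $\mathbb P_j$ be the law of the transcript under $P_j$, including the learner's randomness. In the chain rule for $D_{\rm KL}(\mathbb P_0\|\mathbb P_j)$, all expectations are taken under $\mathbb P_0$. We may thus sum over $j$ in each round and get $\sum_jD_{\rm KL}(\mathbb P_0\|\mathbb P_j)\le2\alpha^2N$. By data processing, each summand is at least $\mathrm{kl}(2/3,1/3)=\frac13\ln2>\frac29$. Rearranging proves the lemma. ∎

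## Appendix B. Proof of Corollary 1

We use the discounting argument attributed to Nisan (see Chawla et al., 2007). Let $\mathrm{Rev}(p)$ be the expected revenue. The expected surplus of the buyer is
$$S(p)=\mathbb E\max\{0,\max_i(X_i-p_i)\}=\int_0^1\Big(1-F\big((p+t\mathbf 1)\wedge\mathbf 1\big)\Big)\,dt.$$

The purchase bit is the complement of our feedback. Apply Theorem 1 with accuracy $\varepsilon^2/32$ and $K=\lceil64/\varepsilon^2\rceil$, which takes the stated number of rounds.

The integrand is monotone and takes values in $[0,1]$. For $p\in G_K$, its Riemann sum with step $1/K$ therefore has error at most $1/K$, and it uses only grid values of $F$. Moreover, $S$ is 1-Lipschitz in the maximum norm. Rounding $p$ to the grid thus gives an estimate $\hat S$ with finitely many values, such that
$$|\hat S(p)-S(p)|\le\frac{\varepsilon^2}{32}+\frac2K\le\frac{\varepsilon^2}{16}\qquad\text{for all }p\in[0,1]^d.$$

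Let $\kappa=\varepsilon/2$ and $\Gamma(p)=\big(S((1-\kappa)p)-S(p)\big)/\kappa$. At either of the price vectors $p$ and $(1-\kappa)p$, the buyer can repeat the choice made at the other. These two comparisons give
$$\mathrm{Rev}(p)\le\Gamma(p)\le\frac{\mathrm{Rev}((1-\kappa)p)}{1-\kappa}\le\mathrm{Rev}((1-\kappa)p)+\kappa,$$
where the last step uses $\mathrm{Rev}((1-\kappa)p)\le1-\kappa$.

Replacing $S$ with $\hat S$ estimates $\Gamma$ within $\varepsilon/4$. If $\hat p$ maximizes this estimate, then for every $p$,
$$\mathrm{Rev}((1-\kappa)\hat p)\ge\Gamma(\hat p)-\kappa\ge\Gamma(p)-\varepsilon\ge\mathrm{Rev}(p)-\varepsilon.\qquad∎$$

## Appendix C. Proof of Theorem 2

**Upper bound.** Take $q$ from (1) with $R=d$ and $\eta=\varepsilon/2$. Its degree is at most $k=\deg_{\varepsilon/2}(d)=O(\sqrt{dL})$, and $|\mathbb Eq(w_x(X))-F(x)|\le\varepsilon/2$ for every $x$.

As $x$ ranges over the grid, expansion (2) involves at most $(1+d(K+1))^k$ different indicators. Each has cost at most $2^k$. By Lemma 2 and a union bound, we can estimate all their means within $\varepsilon/(4(1+2d)^k)$ using $K^{O(k)}\varepsilon^{-2}$ nonadaptive rounds. Substituting into (2) gives total error at most $\varepsilon$. Since $L\le d$, the number of rounds is $K^{O(\sqrt{dL})}$.

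**Lower bound.** Now let $k=\deg_\varepsilon(d)\ge1$. By linear programming duality, there is a function $\xi:\{0,1\}^d\to\mathbb R$ that is orthogonal to all polynomials of degree below $k$ and satisfies $\sum_y|\xi(y)|=1$ and $\xi(0)>\varepsilon$.

Let $\nu_+$ and $\nu_-$ be twice the positive and negative parts of $\xi$. They are probability distributions, their marginals agree on every set of fewer than $k$ coordinates, and $\nu_+(0)-\nu_-(0)>2\varepsilon$.

Draw a uniform sign $\varsigma$ and an independent uniform point $z\in\{0,\dots,K-1\}^d$. Let the samples be $X=z+Y$ with $Y\sim\nu_\varsigma$. Then $F(z)=\nu_\varsigma(0)$. Given $z$, the output of a successful learner therefore identifies $\varsigma$ with probability at least $2/3$.

The samples lie on the grid, so we may round every query $x$ down to the grid. The event $X\le x$ holds exactly when $z\le x$ and $Y_i=0$ for all $i$ with $x_i=z_i$. Its probability does not depend on $\varsigma$ unless $x$ agrees with $z$ in at least $k$ coordinates.

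The queries are independent of $z$. The probability that one of the $N$ queries has $k$ such agreements is thus at most
$$N\binom dkK^{-k}\le NK^{-k/2},$$
where we used $K\ge d^2$. Conditionally on $z$ and on queries for which this does not occur, the transcript is independent of $\varsigma$. Hence $\frac23\le\frac12+\frac12NK^{-k/2}$. This gives $N\ge K^{k/2}/3$, and Lemma 1 completes the proof. ∎

## Appendix D. Proof of Theorem 3

### D.1 Upper Bound

Let $\Lambda=\lceil\log(2\sigma/\varepsilon)\rceil$ and $J=\lceil\log(2+d/\Lambda)\rceil$. Then $L\le\Lambda\le3L$, $J\ge2$ and $d2^{-J}\le\Lambda$.

We use the orthogonal Haar basis of $L^2[0,1]$, scaled to take values in $\{0,\pm1\}$. Level 0 consists of the constant function. Level $j\ge1$ consists of $2^{j-1}$ functions, each supported on a dyadic interval of length $2^{1-j}$. Assign to the levels the *orders*
$$o_0=0,\qquad o_j=1+\tfrac12\max\{j-J,0\}\quad(j\ge1).$$
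The order of a tensor product of $d$ Haar functions is the sum of the orders of its factors. Let $\mathcal H$ be the set of products of order at most $7\Lambda$.

**Approximation.** For $a\in[0,1]$, let $e_j(a)$ be the squared norm of the projection of $\mathbb 1\{\cdot\le a\}$ on level $j$. Then $e_0(a)=a^2$ and $\sum_{j\ge1}e_j(a)=a(1-a)$. At level $j\ge1$, at most one inner product is nonzero, and its absolute value is at most $2^{-j}$. Hence $e_j(a)\le2^{-j-1}$, and
$$\sum_{j\ge0}2^{o_j}e_j(a)\le a^2+2a(1-a)+2^{-J}\sum_{m\ge1}2^{-m/2}\le1+3\cdot2^{-J}.$$

The function $\mathbb 1\{\cdot\le x\}$ is a product over the coordinates. Let $\Pi_x$ be its orthogonal projection on the span of $\mathcal H$. By Parseval's identity,
$$\big\|\mathbb 1\{\cdot\le x\}-\Pi_x\big\|_2^2\le2^{-7\Lambda}(1+3\cdot2^{-J})^d\le2^{-7\Lambda}e^{3\Lambda}\le4^{-\Lambda}.$$
The density has $L^2$ norm at most $\sqrt\sigma$. By the Cauchy–Schwarz inequality, for every $x\in[0,1]^d$,
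$$|F(x)-\mathbb E\Pi_x(X)|\le\sqrt\sigma\,2^{-\Lambda}\le\varepsilon/2.$$

**Counting.** Let $\lambda=4^{-J}\le1/16$. Then
$$\sum_{j\ge1}2^{j-1}\lambda^{o_j}\le2^J\lambda+2^{J-1}\lambda\sum_{m\ge1}(2\sqrt\lambda)^m\le2\cdot2^{-J}.$$
Summing $\lambda^{\text{order}}$ over all tensor products therefore gives
$$|\mathcal H|\le\lambda^{-7\Lambda}(1+2\cdot2^{-J})^d\le2^{14J\Lambda}e^{2\Lambda}\le2^{16J\Lambda}.$$

**Estimation.** A nonconstant Haar function on $(a,b]$ with midpoint $m$ equals
$$2\cdot\mathbb 1\{\cdot\le m\}-\mathbb 1\{\cdot\le a\}-\mathbb 1\{\cdot\le b\},$$
so its cost is at most 4. Every $\chi\in\mathcal H$ has at most $7\Lambda$ nonconstant factors, and hence cost at most $4^{7\Lambda}$.

The coefficient of $\chi$ in $\Pi_x$ is $\langle\mathbb 1\{\cdot\le x\},\chi\rangle/\|\chi\|_2^2$, which is known and lies in $[-1,1]$. It thus suffices to estimate each $\mathbb E\chi(X)$ within $\varepsilon/(2|\mathcal H|)$. By Lemma 2 and a union bound, this takes $2^{O(J\Lambda)}=(2+d/L)^{O(L)}$ nonadaptive rounds. ∎

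### D.2 Lower Bound

Let $k=\min\{d,\lfloor L/2\rfloor\}$ and $\alpha=3\varepsilon2^k$. Then $\alpha\le3\sqrt\varepsilon\le1/2$. Let $P_0$ be uniform on $[0,1]^d$. For each $I\subseteq[d]$ of size $k$, let $P_I$ have density $1+\alpha\chi_I\le\sigma$, where
$$\chi_I(X)=\prod_{i\in I}\big(2\cdot\mathbb 1\{X_i\le1/2\}-1\big).$$
These functions have mean zero and are pairwise orthogonal.

Consider the point that equals $1/2$ on $I$ and 1 elsewhere. There, the CDFs of $P_I$ and $P_0$ differ by $\alpha2^{-k}=3\varepsilon$. We may therefore apply Lemma 6 to the event that $\hat F$ is uniformly within $\varepsilon$ of the CDF of $P_0$. Using $4^k\le1/\varepsilon$ and $\varepsilon\le2^{-13}$, we get
$$N\ge\frac{\binom dk}{81\,\varepsilon^24^k}\ge\frac{\binom dk}{81\varepsilon}\ge\binom dk2^{L/2}.$$

If $d<L$, this is at least $8^{L/6}\ge(2+d/L)^{L/6}$. If $d\ge L$, then $k\ge L/3$ and $\binom dk\ge(d/k)^k$. In this case,
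$$N\ge(2d/L)^{L/3}\ge(2+d/L)^{L/6}.$$

For $N_K$, replace each coordinate $X_i$ with $\mathbb 1\{X_i>1/2\}$, and use the point that equals 0 on $I$ and 1 elsewhere. This point belongs to every grid, and the rest of the argument is unchanged. ∎

## Appendix E. Proof of Proposition 4

Let $d=2^c$. By averaging, there is a union $U=\bigcup_{i=1}^dA_i\times B_i$, with some rectangles possibly empty, whose indicator equals the inner product on at least $2/3$ of the pairs $(a,b)$ with $b\ne0$. Define points of $\{0,1\}^d$ by
$$X(a)_i=\mathbb 1\{a\in A_i\},\qquad x(b)_i=\mathbb 1\{b\notin B_i\}.$$
Then $X(a)\le x(b)$ exactly when $(a,b)\notin U$.

Let $P_0$ be uniform on $\{0,1\}^n$. For $b\ne0$, let $P_b$ have density $1+\frac12\chi_b$, where $\chi_b(a)=(-1)^{\langle a,b\rangle}$. Denote the corresponding CDFs of $X(a)$ by $F_0$ and $F_b$. Let $r_b$ be the fraction of inputs $a$ for which $U$ classifies $(a,b)$ correctly. Since $\chi_b$ has mean zero,
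$$F_b(x(b))-F_0(x(b))=\tfrac12\mathbb E_{P_0}\big[\chi_b(a)\mathbb 1\{(a,b)\notin U\}\big]=\frac{2r_b-1}4.$$

These differences are at most $1/4$, and their average over $b\ne0$ is at least $1/12$. Hence at least a fifth of them exceed $1/24$.

Each feedback bit is a function of $a$. We can therefore apply Lemma 6 to these values of $b$, with $\alpha=1/2$ and the event that $\hat F$ is within $1/48$ of $F_0$ on $\{0,1\}^d$. This gives
$$N_1(d,1/48)\ge\frac49\cdot\frac{2^n-1}5\ge\frac{2^n-1}{12}.$$

Since $N_1(d,1/48)$ is finite for each $d$, it follows that $c\to\infty$ as $n\to\infty$. If $N_1(d,1/48)\le\exp(d^{o(1)})$, then taking logarithms twice gives $\log n\le o(c)$, that is, $c=\omega(\log n)$. ∎
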